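# For valid generalization, small weights are necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett showed that a sigmoid network of any size generalizes if the weights beyond its first layer have small $\ell_1$ norm. This paper proves the converse. Take any class of networks on $\mathbb R^n$ whose first layer consists of threshold or sigmoid units with unrestricted weights. The later layers are arbitrary, subject in the sigmoid case to a common Lipschitz bound in the maximum norm. We show that the class has finite fat-shattering dimension at every scale if and only if it can be uniformly approximated by four-layer networks with bounded weights beyond the first layer. If the dimension is $d$, these weights are polynomial in $d$ for fixed $n$, and the large-margin predictions of the class are reproduced by a class of VC-dimension $O(dn^4)$, up to log factors. For threshold units, and for sigmoid units with an adjustable lower level, we also obtain bounds that do not involve $n$. In particular, every network in the class is determined, up to a small error on every input, by $O(d^{10}\log d)$ of its first-layer units.

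## 1 Introduction

There are two classical explanations for the generalization of a neural network. Baum and Haussler [8] bound the VC-dimension by counting parameters. Bartlett [6] bounds the fat-shattering dimension by the magnitudes of the weights, however many there are. Later work has found many other sufficient conditions, involving other norms [7, 13, 19] or compressibility [4]. Lower bounds show that particular norms do not suffice [19, 22].

Each of these results concerns one kind of constraint, so they leave open whether small weights are the reason that large networks can generalize or merely one reason among many. Some other architecture, with pooling or attention layers say, might have small sample complexity while computing functions that no small-weight network can approximate.

We show that this cannot happen in the setting of [6] in which the first layer is unrestricted. Apart from a Lipschitz condition, which is vacuous for threshold units, we assume nothing about the later layers. A bound on the fat-shattering dimension alone forces every function in the class to be close, on all of $\mathbb R^n$, to a network with small weights.

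Section 2 states this result and its counterpart for the VC-dimension. Section 3 gives bounds that refer to the network's own units and do not depend on the input dimension. It also treats a setting that covers bounded first-layer weights. Section 4 contains the proofs.

## 2 Notation and the necessity of small weights

The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. Throughout, $0<\gamma<1$ and $d\ge2$ is an integer. Two functions are *within* $\epsilon$ if they differ by at most $\epsilon$ at every point.

A class $H$ of real functions *$\gamma$-shatters* $x_1,\dots,x_m$ if there are levels $\rho_1,\dots,\rho_m$ with the following property. For each $S\subseteq[m]=\{1,\dots,m\}$, some $h\in H$ has $h(x_j)\ge\rho_j+\gamma$ for $j\in S$ and $h(x_j)\le\rho_j-\gamma$ for $j\notin S$. The supremum of such $m$ is $\mathrm{fat}_H(\gamma)$. For bounded classes, finiteness at every scale is equivalent to distribution-free uniform convergence of sample averages [1].

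The first-layer activation $\sigma$ is one of the following:

- the threshold function $\sigma(t)=1[t\ge0]$, in which case we set $\Sigma=\{0,1\}$;
- the sigmoid $\sigma(t)=1/(1+e^{-t})$, in which case we set $\Sigma=[0,1]$.

An *architecture* is a set $G$ of functions $g:\Sigma^k\to[0,1]$, where $k$ may vary with $g$ and need not be bounded, such that for some common $L\ge1$,
$$|g(u)-g(v)|\le L\|u-v\|_\infty .$$
For threshold units this always holds with $L=1$. The class of networks with architecture $G$ is
$$H=\{g(f_1,\dots,f_k):\ g\in G,\ f_i(x)=\sigma(w_i\cdot x+\theta_i),\ w_i\in\mathbb R^n,\ \theta_i\in\mathbb R\}.$$

Let $\mathcal S_A$ be the class of networks with three hidden layers, of any widths, and a linear output unit. The first layer has activation $\sigma$ and unrestricted weights, and the next two layers are sigmoid. Every unit beyond the first layer has weights of $\ell_1$ norm at most $A$, counting its offset. Theorem 2 of [6], applied one layer at a time as in Corollary 4 of that paper, gives
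$$\mathrm{fat}_{\mathcal S_A}(\gamma)\le(2nA/\gamma)^c\qquad(A\ge1).\tag{1}$$

**Theorem 1** *If $\mathrm{fat}_H(\gamma)\le d$, then every $h\in H$ is within $21\gamma$ of a network in $\mathcal S_A$, where $A=(dnL/\gamma)^{cn^2}$.*

**Corollary 2** *For every architecture, the following are equivalent.*

1. *$\mathrm{fat}_H(\gamma)$ is finite for all $\gamma$.*
2. *For each $\epsilon>0$ there is an $A$ such that every $h\in H$ is within $\epsilon$ of a network in $\mathcal S_A$.*

Theorem 1 is derived from the construction behind the next result, which compares margin bounds with the VC-theory.

**Theorem 3** *Suppose $\mathrm{fat}_H(\gamma)\le d$, and let $\rho\in\mathbb R$. There is a class $B$ of $\{0,1\}$-valued functions on $\mathbb R^n$ with*
$$\mathrm{VCdim}(B)\le c\,d\,n^4\log^2(dnL/\gamma)$$
*such that, for each $h\in H$, some $b\in B$ equals $1$ wherever $h\ge\rho+3\gamma$ and equals $0$ wherever $h\le\rho-3\gamma$.*

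### 2.1 Comments

For fixed input dimension, Theorem 1 shows that Bartlett's bound is complete up to a polynomial. Whatever argument bounds $\mathrm{fat}_H(\gamma)$ by $d$, a bound polynomial in $dL/\gamma$ at scale $22\gamma$ follows by approximating with small-weight networks and applying (1). The small weights belong to the approximating network. The given network need not be described by weights at all.

Theorem 3 makes a similar statement about the VC-theory, with a loss of only $n^4$ and log factors. It has no analogue for general function classes. Alon, Hanneke, Holzman and Moran [2] constructed a class of partial classifiers of VC-dimension one whose extensions to total classifiers always have infinite VC-dimension. Bourneuf, Kiladjian and Thomassé [11] showed that large-margin linear classifiers in unbounded dimension also admit no extension of bounded VC-dimension. Our proof uses the fact that the first-layer units can be chosen independently of one another.

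The Lipschitz condition does not itself give generalization. For example, the maximum of $k$ units has $L=1$, and for $n\ge2$ its fat-shattering dimension grows without bound with $k$. Some continuity is needed in Theorem 1 for sigmoid units, since a hard threshold applied to one sigmoid unit has no continuous uniform approximation.

The closest earlier results known to us run in the other direction. Gurvits and Koiran [14] approximate small-weight two-layer networks uniformly by networks with few units. Attias and Kontorovich [5] bound the fat-shattering dimension of $k$-fold aggregations in terms of $k$.

## 3 Bounds that do not depend on the input dimension

A two-layer network $h=\sum_i a_if_i$ satisfies
$$|h(x)-h(x')|\le\sum_i|a_i|\,|f_i(x)-f_i(x')|.$$
A deeper network with small weights satisfies a similar inequality, with coefficients obtained by summing over paths. We now derive such an inequality from the fat-shattering dimension alone.

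A *unit with floor* $a\in\Sigma$ computes $a+(1-a)\sigma(w\cdot x+\theta)$. Let $H^+\supseteq H$ be the class obtained by allowing each first-layer unit its own floor.

For threshold units $H^+=H$. For sigmoid units, a floor can be absorbed by a following linear layer. Hence $H^+=H$ whenever that layer has free offsets and its constraints are preserved by shrinking a column of its weight matrix. If offsets count towards an $\ell_1$ bound, as in [6], floors at most double that bound.

**Theorem 4** *Let $n\ge2$ and $\mathrm{fat}_{H^+}(\gamma)\le d$. Put $\kappa=1$ for threshold units and $\kappa=36L^2/\gamma^2$ for sigmoid units. Every network $h=g(f_1,\dots,f_k)$ in $H$ has the following properties.*

*(a) There are weights $\lambda_i\ge0$ with $\|\lambda\|_1\le cd^{10}$ such that, for all $x,x'\in\mathbb R^n$,*
$$|h(x)-h(x')|\le61\gamma+\kappa\sum_i\lambda_i|f_i(x)-f_i(x')|.$$

*(b) There is a set $I\subseteq[k]$ with $|I|\le cd^{10}\log d$ such that, for all $x,x'\in\mathbb R^n$,*
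$$|h(x)-h(x')|\le61\gamma+\kappa\max_{i\in I}|f_i(x)-f_i(x')|.$$

Part (b) says that the first layer can be pruned to a size independent of $k$, $n$ and $L$. Indeed,
$$\psi(y)=\inf_x\Big(h(x)+\kappa\max_{i\in I}|y_i-f_i(x)|\Big)$$
is $\kappa$-Lipschitz, and $\psi((f_i)_{i\in I})$ is within $61\gamma$ of $h$. Part (b) also reduces the exponent in Theorem 1 to the right order.

**Corollary 5** *Under the hypotheses of Theorem 4, every $h\in H$ is within $186\gamma$ of a network in $\mathcal S_A$, where $A=(dL/\gamma)^{cn}$.*

*Conversely, there is a constant $c'>0$ such that the following holds for each $n$ and for arbitrarily large $d$. Some threshold architecture has $\mathrm{fat}_H(\gamma)\le d$ for all $\gamma$, but some $h\in H$ is not within $1/4$ of any network in $\mathcal S_A$ with $A=d^{c'n}$.*

Bartlett also considers networks whose first-layer weights have bounded $\ell_1$ norm, and obtains a dimension logarithmic in $n$. On binary inputs, these classes are *closed under substitution*: a function stays in the class when each variable is replaced by a variable or by the constant $1$. This property is enough for a converse.

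**Theorem 6** *Let $H$ be any class of functions from $\{0,1\}^n$ to $[0,1]$ that is closed under substitution, with $\mathrm{fat}_H(\gamma)\le d$. For every $h\in H$ there are $\lambda_i\ge0$ with $\|\lambda\|_1\le(d+2)(8d^2+1)$ such that, for all $x,x'$,*
$$|h(x)-h(x')|\le12\gamma+\sum_i\lambda_i|x_i-x_i'|.$$

### 3.1 Comments

Theorems 4 and 6 turn a property of one network into a lower bound for every class that contains it. For instance, suppose a network with a threshold first layer cannot be pruned to $J$ first-layer units in the sense of (b). Then every architecture containing it has fat-shattering dimension at least $J^{1/10}$, up to log factors.

The exponents $10$ and $3$, and the factor $n^4$ in Theorem 3, are probably not optimal. The exponent in Theorem 4(b) is at least $1$, as the intersection of $k$ half-planes shows. All our results concern distribution-free bounds for a whole class. They do not limit explanations that use a particular distribution or training algorithm.

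The proof of Theorem 3 uses the one-inclusion predictor [15], applied to partial classifiers as in [2], and the sparsification of majority votes due to Moran and Yehudayoff [18]. The new step is to show that this predictor is polyhedral for every architecture.

The proof of Theorem 4 uses a real-valued variant of Nisan's block sensitivity [20]. Its last part follows the pattern of the $(p,q)$-theorems of Alon and Kleitman [3] and Matoušek [17]. The new steps are Lemmas 10 and 11.

## 4 Proofs

The *cells* of a list of real functions are the nonempty sets obtained by prescribing the sign ($-$, $0$ or $+$) of each function. We use four standard facts.

**(F1)** A list of $K$ affine functions on $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Ki$ cells. This is at most $(2K+1)^D$, and at most $(2eK/D)^D$ if $K\ge D$. A list of $K\ge D$ polynomials of degree at most $\Delta$ has at most $(8e\Delta K/D)^D$ cells (Warren's bound; see [12]).

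**(F2)** Consider a set system of VC-dimension at most $v$, where $v\ge1$, on a finite probability space. For every $J\ge cv$ there is a list of $J$ points in which each set has frequency within $1/5$ of its probability [21]. For every $\Lambda\ge1$ there is a set of at most $cv\Lambda\log(2\Lambda)$ points that meets each set of probability at least $1/\Lambda$ [10].

**(F3)** Let $C\subseteq\{0,1\}^m$ have VC-dimension at most $d$, and join two elements of $C$ if they differ in exactly one coordinate. The edges can be oriented so that every out-degree is at most $d$ [15].

**(F4)** For an indexed family of vectors spanning $\mathbb R^D$, the signs of its $D\times D$ determinants determine the set of sign vectors that linear functionals induce on the family [9, Chapters 1 and 3].

### 4.1 Proof of Theorem 3

We prove in addition that

$$\text{each }b\in B\text{ is constant on the cells of at most }(dnL/\gamma)^{cn}\text{ affine functions.}\tag{2}$$

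*Quantization.* Let $q=\lceil L/\gamma\rceil$ and $\tilde\sigma=\lfloor q\sigma\rfloor/q$. There is a set $\mathcal T$ of at most $q$ reals such that $\tilde\sigma(t)$ is determined by the signs of $t-\tau$ for $\tau\in\mathcal T$. Replacing $\sigma$ by $\tilde\sigma$ in a network $h$ gives a function $\tilde h$ within $\gamma$ of $h$.

Let $\chi_h$ be the partial classifier equal to $1$ where $\tilde h\ge\rho+2\gamma$ and to $0$ where $\tilde h\le\rho-2\gamma$. It suffices to find $B$ containing an extension of every $\chi_h$.

Put $m=4d$. For $z=(z_1,\dots,z_m)\in(\mathbb R^n)^m$, let $C(z)\subseteq\{0,1\}^m$ consist of the patterns of those $\chi_h$ that are defined at all of $z_1,\dots,z_m$. Points shattered by $C(z)$ are $\gamma$-shattered by $H$, so $\mathrm{VCdim}(C(z))\le d$.

*Dependence of $C(z)$ on $z$.* Since the first-layer units are chosen independently, $C(z)$ is determined by the set of vectors
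$$\big\{(\tilde\sigma(w\cdot z_j+\theta))_{j\le m}:\ (w,\theta)\in\mathbb R^{n+1}\big\}.\tag{3}$$

Consider the family in $\mathbb R^{n+2}$ consisting of the standard basis and the vectors $(z_j,1,-\tau)$, for $j\le m$ and $\tau\in\mathcal T$. A functional that is positive on the last basis vector is a positive multiple of some $(w,\theta,1)$. Hence the sign vectors of the family determine (3).

By (F4), $C(z)$ is therefore determined by the signs of
$$Q=(mq+n+2)^{n+2}$$
determinants, allowing repetitions. Each determinant has degree at most $n$ in $z$. Each is also affine in any one $z_j$ when the other points are fixed, because two rows involving the same $z_j$ differ by a constant vector.

*Weak predictors.* For every $C\subseteq\{0,1\}^m$ of VC-dimension at most $d$, fix an orientation as in (F3). A weak predictor is specified by an index $j$ and by points $z_l$ and labels $y_l$ for $l\ne j$. On input $x$ it sets $z_j=x$ and considers the two completions of $(y_l)_{l\ne j}$:

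- If exactly one lies in $C(z)$, it outputs the $j$th bit of that one.
- If both do, it outputs the $j$th bit of the head of the edge joining them.
- Otherwise it outputs $0$.

By the previous step, each weak predictor is constant on the cells of $Q$ affine functions of $x$.

Fix $h$, a finite subset $X_0$ of the domain of $\chi_h$, and a distribution on $X_0$. Draw $z_1,\dots,z_m$ independently and set $y_l=\chi_h(z_l)$. The predictor with index $j$ errs at $z_j$ only if an edge in direction $j$ leaves $y$. This happens for at most $d=m/4$ indices. By averaging, some weak predictor has error probability at most $1/4$.

The minimax theorem now gives a finitely supported distribution on weak predictors under which every $x\in X_0$ is misclassified with probability at most $1/4$.

*Majority votes.* As $x$ varies, any $K$ weak predictors give at most $(2KQ+1)^n$ patterns, by (F1). So the sets $\{\text{predictors equal to }1\text{ at }x\}$ have VC-dimension at most $cn\log Q$. By (F2), some majority vote of $J=\lceil cn\log Q\rceil$ weak predictors agrees with $\chi_h$ on $X_0$.

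Let $B_0$ be the class of all majority votes of $J$ weak predictors. Such a vote is specified by one of at most $(m2^m)^J$ choices of indices and labels, and by $\nu=J(m-1)n$ real parameters. Given the indices and labels, its values at $K$ fixed points are determined by the signs of $KJQ$ polynomials of degree at most $n$ in these parameters. If the points are shattered, (F1) gives
$$2^K\le(m2^m)^J(8enKJQ)^{\nu}.$$
Thus $K\le c\nu\log Q\le cdn^2\log^2Q$. Since $\log Q\le cn\log(dnL/\gamma)$, this is the required bound for $B_0$.

*Passing to all of $\mathbb R^n$.* Let $B$ be the closure of $B_0$ in the product topology on $\{0,1\}^{\mathbb R^n}$. It has the same restrictions to finite sets as $B_0$, and hence the same VC-dimension. Since $X_0$ was arbitrary, compactness shows that $B$ contains an extension of each $\chi_h$.

It remains to prove (2). Each member of $B_0$ is a Boolean function of $2JQ$ indicators of the form $1[\ell\ge0]$ with $\ell$ affine. Given a net converging to $b$, pass to a subnet along which the Boolean function is fixed and each indicator converges pointwise. Each limit is the indicator of a convex set with convex complement.

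Such an indicator is constant on the cells of at most $n$ affine functions. To see this, suppose the set and its complement are both nonempty, and separate them by a hyperplane. The indicator is constant on each open side, and we recurse inside the hyperplane. So $2nJQ\le(dnL/\gamma)^{cn}$ affine functions suffice for $b$. ∎

### 4.2 Proof of Theorem 1 and Corollary 2

**Lemma 7** *Let $0<\epsilon\le1$, and suppose $h\in H$ varies by at most $\epsilon$ on each cell of $K\ge1$ affine functions. Put $Y=(2K+1)^n$. Then $h$ is within $3\epsilon$ of a network in $\mathcal S_A$ with $A=8Y\ln(4Y/\epsilon)$.*

*Proof.* Put $\xi=\epsilon/(4Y)$ and $R=\ln(1/\xi)$. Call a value in $[0,1]$ *on* if it is at least $1-\xi$, and *off* if it is at most $\xi$. Given $s\le Y$ inputs $y_t\in[0,1]$, we use two sigmoid gates:

- AND has argument $4R(\sum_ty_t-s+1/2)$. It is on if all inputs are on, and off if some input is off.
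- OR has argument $4R(\sum_ty_t-1/2)$. It is on if some input is on, and off if all inputs are off.

Both have weights of norm at most $A$.

For each of the at most $Y$ cells $P$, let $h_P$ be a value of $h$ on $P$. We construct a second-layer unit that is on throughout $P$, and off outside a set on which $|h-h_P|\le2\epsilon$.

For a threshold first layer, $P$ is a conjunction of at most $2K$ threshold units or their negations. An AND gate suffices, with the negations absorbed into its weights.

For a sigmoid first layer, $h$ is Lipschitz on $\mathbb R^n$. Write the closure of $P$ as $\{x:\ell_t(x)\ge0\text{ for all }t\}$, using at most $2K$ affine functions. By Hoffman's bound [16], the distance from $x$ to this set is at most a constant, depending on $P$, times the largest violation of these inequalities. So for small $\delta>0$ we have $|h-h_P|\le2\epsilon$ wherever all $\ell_t\ge-\delta$. Take the AND of the first-layer units $\sigma(R(1+2\ell_t/\delta))$.

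For each integer $j$ with $1\le j\le1/\epsilon$, let $o_j$ be the OR of the units for the cells with $h_P\ge j\epsilon$. It is on where $h\ge(j+1)\epsilon$ and off where $h<(j-2)\epsilon$. Therefore $\epsilon\sum_jo_j$ is within $2\epsilon+\xi\le3\epsilon$ of $h$. ∎

To prove Theorem 1 we may assume $7\gamma\le1$. Apply Theorem 3 at each level $\rho\in\{0,\gamma,2\gamma,\dots\}\cap[0,1]$. For the given $h$, collect the affine functions supplied by (2) at all these levels. There are at most $(dnL/\gamma)^{cn}$ of them.

If $h(x')-h(x)\ge7\gamma$, then some level lies in $[h(x)+3\gamma,\,h(x')-3\gamma]$, so $x$ and $x'$ lie in different cells. Lemma 7 with $\epsilon=7\gamma$ gives the theorem.

In Corollary 2, Theorem 1 shows that the first statement implies the second. Conversely, taking $\epsilon=\gamma/2$ gives $\mathrm{fat}_H(\gamma)\le\mathrm{fat}_{\mathcal S_A}(\gamma/2)$, which is finite by (1). ∎

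### 4.3 Proof of Theorem 4

Fix $h=g(f_1,\dots,f_k)$ and write $f=(f_1,\dots,f_k)$. Inequalities between vectors are coordinatewise.

A set $D\subseteq[k]$ is *$\alpha$-sensitive at* $u\in\Sigma^k$ if some $v\ge u$ in $\Sigma^k$ agrees with $u$ outside $D$ and has $|g(v)-g(u)|>\alpha$. We call $v$ a *witness*. Supersets of a sensitive set are sensitive.

A list of sets has *overlap at most $r$* if each $i$ belongs to at most $r$ of them. Let $s_r(\alpha)$ be the supremum of the lengths of lists that have overlap at most $r$ and whose members are all $\alpha$-sensitive at one common point. Put $r_0=\lfloor n/2\rfloor\ge1$.

**Lemma 8** *$s_1(2\gamma)\le s_{r_0}(2\gamma)\le d$.*

*Proof.* Let $D_1,\dots,D_N$ have overlap at most $r_0$ and be $2\gamma$-sensitive at $u$, with witnesses $v^j$. Take $x_j=(j,j^2,\dots,j^n)$.

Fix $S\subseteq[N]$ and a coordinate $i$. The set $E=\{j\in S:v^j_i>u_i\}$ has at most $r_0$ elements. Let
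$$p(t)=p_0(t)-K\prod_{j\in E}(t-j)^2,$$
where $p_0$ has degree less than $r_0$. By interpolation we can make $\sigma(p_0(j))$ as close as we like to $(v_i^j-u_i)/(1-u_i)$ for all $j\in E$. As $K\to\infty$, we have $\sigma(p(j))\to0$ for $j\notin E$.

Since $\deg p\le n$, the value $p(j)$ is an affine function of $x_j$. So a unit with floor $u_i$ takes values arbitrarily close to $v_i^j$ at $x_j$ for $j\in S$, and to $u_i$ for $j\notin S$. For threshold units these values are attained exactly.

Doing this for every $i$ gives a network in $H^+$ whose value at $x_j$ is arbitrarily close to $g(v^j)$ for $j\in S$, and to $g(u)$ otherwise. These two values differ by more than $2\gamma$. Hence the points are $\gamma$-shattered, with the midpoints as levels, and $N\le d$. ∎

We need a somewhat larger overlap than $r_0$, and we need the sets to be sensitive at different points. The following selection lemma serves both purposes.

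**Lemma 9** *Let $\beta\ge1$ be an integer. For each $j\in[N]$, suppose that certain subsets of $[N]\setminus\{j\}$ are called bad for $j$. Suppose that supersets of bad sets are bad, and that any list of pairwise disjoint sets has at most $\beta$ members bad for $j$. Then there is $T\subseteq[N]$ with $|T|\ge N/(4\beta)$ such that, for every $j\in T$, the set $T\setminus\{j\}$ is not bad for $j$.*

*Proof.* Colour $[N]$ independently and uniformly with $2\beta$ colours. Call $j$ good if the set of other indices of its colour is not bad for $j$. Given the other colours, $j$ is good with probability at least $1/2$. So some colouring has at least $N/2$ good indices. Let $T$ consist of the good indices of the colour that is most common among them. ∎

**Lemma 10** *For all $r\ge1$ and $\alpha>0$, we have $s_{2r}(\alpha+4\gamma)\le8d\,s_r(\alpha)$.*

*Proof.* Let $D_1,\dots,D_N$ have overlap at most $2r$ and be $(\alpha+4\gamma)$-sensitive at $u$, with witnesses $v^j$. For $U\subseteq[N]$, let $E(U)$ be the set of coordinates that belong to more than $r$ of the sets $D_l$, $l\in U$. Call $U$ bad for $j$ if $E(U\cup\{j\})$ is $2\gamma$-sensitive at $u$ or at $v^j$.

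If $U$ and $U'$ are disjoint subsets of $[N]\setminus\{j\}$, then $E(U\cup\{j\})$ and $E(U'\cup\{j\})$ are disjoint, since a common element would belong to at least $2r+1$ of the $D_l$. By Lemma 8, Lemma 9 applies with $\beta=2d$. It gives $T$ with $|T|\ge N/(8d)$.

Obtain $\bar u$ from $u$, and $\bar v^j$ from $v^j$ for $j\in T$, by raising the coordinates in $E(T)$ to $1$. Each of these changes moves $g$ by at most $2\gamma$. So $\bar v^j$ witnesses that $D_j\setminus E(T)$ is $\alpha$-sensitive at $\bar u$. These sets have overlap at most $r$, so $|T|\le s_r(\alpha)$. ∎

**Lemma 11** *Suppose $s_r(\alpha)\le\beta$ for an integer $\beta\ge1$. Let $D_1,\dots,D_N$ have overlap at most $r$, and let $D_j$ be $(2\alpha+2\gamma)$-sensitive at $f(z_j)$ for some input $z_j$. Then $N\le8\beta d$.*

*Proof.* Put $u^j=f(z_j)$ and let $v^j$ be the witnesses. Call $U$ bad for $j$ if $\bigcup_{l\in U}D_l$ is $\alpha$-sensitive at $u^j$ or at $v^j$. For pairwise disjoint sets $U$, these unions have overlap at most $r$, so at most $2\beta$ of the sets are bad for $j$. Lemma 9 gives $T$ with $|T|\ge N/(8\beta)$.

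Write $v^j_i=a_{ij}+(1-a_{ij})u^j_i$, where $a_{ij}\in\Sigma$ and $a_{ij}=0$ for $i\notin D_j$. For $S\subseteq T$, give unit $i$ the floor $\max_{j\in S}a_{ij}$, or $0$ if $S$ is empty. Call the resulting first layer $f^S$.

Let $j\in T$, and put $E_j=\bigcup_{l\in T\setminus\{j\}}D_l$.

- If $j\notin S$, then $f^S(z_j)\ge u^j$, with equality outside $E_j$. So $|g(f^S(z_j))-g(u^j)|\le\alpha$.
- If $j\in S$, then $f^S(z_j)\ge v^j$, with equality outside $E_j$. So $|g(f^S(z_j))-g(v^j)|\le\alpha$.

Since $|g(v^j)-g(u^j)|>2\alpha+2\gamma$, the networks $g\circ f^S\in H^+$ $\gamma$-shatter $(z_j)_{j\in T}$. Hence $|T|\le d$. ∎

Lemma 8 and three applications of Lemma 10 give $s_{8r_0}(14\gamma)\le512d^4$. By Lemma 11, a list of sets that has overlap at most $8r_0$, each set being $30\gamma$-sensitive at some point of $f(\mathbb R^n)$, has length at most
$$N_0=4096\,d^5.\tag{4}$$

*Separating units.* A threshold unit *separates* $x$ and $x'$ if its values there differ.

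For sigmoid units, put $\eta=\gamma/(3L)$ and $R=\ln(1/\eta)$, and let $\pi$ be the projection of $\mathbb R$ onto $[-R,R]$. A unit with arguments $p=w\cdot x+\theta$ and $p'=w\cdot x'+\theta$ *separates* $x$ and $x'$ if $|\pi(p)-\pi(p')|>\eta$.

We have $|\sigma-\sigma\circ\pi|\le\eta$ everywhere, and $\eta/4\le\sigma'\le1/4$ on $[-R,R]$. So, for either kind of unit,
$$|f_i(x)-f_i(x')|\ \begin{cases}\ge1/\kappa&\text{if unit }i\text{ separates }x\text{ and }x',\\ \le\gamma/L&\text{otherwise.}\end{cases}\tag{5}$$

Separation is determined by the signs of at most ten functions. For sigmoid units these are
$$p\pm R,\quad p'\pm R,\quad p\pm(R-\eta),\quad p'\pm(R-\eta),\quad p-p'\pm\eta.$$
Each is affine in $(w,\theta)$ for a fixed pair, and affine in $(x,x')$ for a fixed unit.

Call the pair $(x,x')$ *distant* if $|h(x)-h(x')|>61\gamma$, and let $D(x,x')$ be the set of units that separate it. For a distant pair, this set is $30\gamma$-sensitive at $f(x)$ or at $f(x')$. To see this, raise the coordinates in $D(x,x')$ to $1$ in both vectors. By (5), the values of $g$ at the two resulting vectors differ by at most $\gamma$. So one of the two changes moved $g$ by more than $30\gamma$.

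Put $r=2(n+1)$, and note that $r\le8r_0$ for $n\ge2$. Then (4) implies that
$$\text{among any }N_0+1\text{ distant pairs, some }r\text{ are separated by a common unit.}\tag{6}$$

*The weights.* If there are no distant pairs, the theorem is trivial. Otherwise let $\Lambda\ge1$ be the minimum of $\|\lambda\|_1$ over $\lambda\ge0$, subject to
$$\sum_{i\in D(x,x')}\lambda_i\ge1\quad\text{for every distant pair}.$$
This is a feasible linear program with finitely many distinct constraints. By duality, there is a finitely supported distribution on distant pairs under which each unit separates with probability at most $1/\Lambda$. Let $\zeta$ be the probability that $r$ independent pairs from this distribution are separated by a common unit.

Draw $m=\lceil r\Lambda\rceil$ independent pairs. The *trace* of a unit is the set of indices of the pairs it separates. By (F1), and since $m\le4(n+1)\Lambda$, there are at most
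$$\big(20em/(n+1)\big)^{n+1}\le(80e\Lambda)^{r/2}$$
distinct traces.

Suppose the first $r$ pairs have a common separating unit, and fix the first such unit. By Markov's inequality, with conditional probability at least $1/2$ its trace has size at most $r+2m/\Lambda\le3m/\Lambda$. On the other hand, after a uniformly random permutation of the sample, a given trace of at most this size contains the first $r$ indices with probability at most $(3/\Lambda)^r$. Permuting the sample does not change its distribution, so
$$\zeta\le2(80e\Lambda)^{r/2}(3/\Lambda)^r\le(64/\sqrt\Lambda)^r.$$

Applying (6) to $N_0+1$ independent pairs now gives
$$1\le\binom{N_0+1}{r}\zeta\le\left(\frac{64e(N_0+1)}{r\sqrt\Lambda}\right)^r .$$
Thus $\Lambda\le cd^{10}/n^2$. Take an optimal $\lambda$. For a distant pair, (5) gives
$$\kappa\sum_i\lambda_i|f_i(x)-f_i(x')|\ge1\ge|h(x)-h(x')|,$$
and this proves (a).

*Pruning.* By (F1), the sets $D(x,x')$ cut out at most $(10eK/n)^{2n}$ subsets of any $K\ge n$ units. So they have VC-dimension at most $cn$. Under the distribution $\lambda/\Lambda$, those that come from distant pairs have probability at least $1/\Lambda$. By (F2), some set $I$ of at most $cn\Lambda\log(2\Lambda)\le cd^{10}\log d$ units meets them all. With (5), this proves (b). ∎

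### 4.4 Proof of Corollary 5

We may assume $62\gamma\le1$. For each $i\in I$, at most $\lceil\kappa/\gamma\rceil$ parallel hyperplanes divide $\mathbb R^n$ into regions on which $f_i$ varies by at most $\gamma/\kappa$. By Theorem 4(b), $h$ varies by at most $62\gamma$ on each cell of all these hyperplanes. There are at most $(dL/\gamma)^c$ hyperplanes, so Lemma 7 gives the upper bound.

For the lower bound, let $G$ consist of one Boolean function of $k=nt$ bits. By (F1), $H$ has at most $(2m+1)^{(n+1)k}$ patterns on $m$ points. So, for fixed $n$ and large $t$, we have $\mathrm{fat}_H(\gamma)\le d=t^2$ for all $\gamma$.

The $k$ units $1[x_a\ge l]$, for $a\in[n]$ and $l\in[t]$, distinguish all points of the grid $\{0,\dots,t\}^n$. Hence every Boolean function on the grid is computed by a network with some architecture of this kind.

Choose $A$ with $(8nA)^c=t^n$, where $c$ is the constant in (1). Then $\mathcal S_A$ does not $1/4$-shatter the grid, so one of these networks is not within $1/4$ of any member of $\mathcal S_A$. For large $t$ we have $A\ge d^{n/(4c)}$. ∎

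### 4.5 Proof of Theorem 6

Fix $h\in H$, and use the definitions of Section 4.3 with $\Sigma=\{0,1\}$, $g=h$ and $f_i(x)=x_i$. Let $r\ge0$ be the integer with $(d+2)^r\le n<(d+2)^{r+1}$.

We first show that $s_r(2\gamma)\le d$. Suppose that $D_1,\dots,D_{d+1}$ have overlap at most $r$ and are $2\gamma$-sensitive at $u$, with witnesses $v^j$. There are at most $(d+2)^r\le n$ sets $E\subseteq[d+1]$ with $|E|\le r$, so we can assign a different variable to each. Let $z_j$ be an input in which the variable for $E$ is $1$ exactly when $j\in E$.

Given $S\subseteq[d+1]$, replace the $i$th variable of $h$ by $1$ if $u_i=1$, and otherwise by the variable for $\{j\in S:v_i^j=1\}$. The resulting member of $H$ takes the value $h(v^j)$ at $z_j$ for $j\in S$, and $h(u)$ for $j\notin S$. So $H$ $\gamma$-shatters $d+1$ points, a contradiction.

The proof of Lemma 11 applies unchanged, because adding a floor now means leaving a variable alone or replacing it by $1$. We use it with $\alpha=2\gamma$ and $\beta=d$.

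Call a pair distant if $|h(x)-h(x')|>12\gamma$. The set of coordinates in which a distant pair differs is $6\gamma$-sensitive at $x$ or at $x'$, with the coordinatewise maximum as witness. Hence, among any $N=8d^2+1$ distant pairs, some $r+1$ differ in a common coordinate.

If there are no distant pairs, take $\lambda=0$. Otherwise define $\Lambda$ and the dual distribution on distant pairs as in Section 4.3. For $N$ independent pairs, a union bound gives
$$1\le n\binom N{r+1}\Lambda^{-(r+1)}\le\left(\frac{(d+2)N}{\Lambda}\right)^{r+1}.$$
So $\Lambda\le(d+2)(8d^2+1)$, and an optimal $\lambda$ satisfies the required inequality. ∎

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4), 1997.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

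[3] N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, 96(1), 1992.

[4] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In *ICML*, 2018.

[5] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[6] P. L. Bartlett. For valid generalization, the size of the weights is more important than the size of the network. In *Advances in Neural Information Processing Systems 9*, 1997. Full version in *IEEE Trans. Inform. Theory*, 44(2), 1998.

[7] P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NeurIPS*, 2017.

[8] E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1(1), 1989.

[9] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

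[10] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4), 1989.

[11] R. Bourneuf, A. Kiladjian, and S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

[12] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[13] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

[14] L. Gurvits and P. Koiran. Approximation and learning of convex superpositions. *J. Comput. System Sci.*, 55(1), 1997.

[15] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 115(2), 1994.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4), 1952.

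[17] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.*, 31(2), 2004.

[18] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63(3), 2016.

[19] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[20] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 20(6), 1991.

[21] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.

[22] G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. In *NeurIPS*, 2022.
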